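# Exact limits of robust data-driven feedback design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which quadratic performance can be guaranteed for a discrete-time linear system that is known through one noisy, persistently exciting input-state trajectory and has a known disturbance matrix of full column rank. We admit every compact noise set and every deterministic causal controller that keeps the signals bounded under bounded disturbances. Performance is measured either as a long-run average or on finite horizons, with an additive term in the initial state and the peak of the disturbance. One finite-dimensional condition is necessary and sufficient in both cases. For convex noise sets, a common specification can be met if and only if it can be met separately for each consistent system with full model knowledge. For regular $\mathcal H_\infty$-control and small noise, we find a formula for the least worst-case loss relative to the model-based optimum. This loss is at most quadratic in the noise level for almost every stabilizable system. In an example it is exactly of this order, while every linear time-invariant controller loses at first order. Under rank and definiteness assumptions, the characterization extends to noisy output measurements.

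## I. Introduction

Controllers with closed-loop guarantees can be computed from a finite amount of noisy data. Building on [2], Berberich, Koch, Scherer and Allgöwer [1] designed state-feedback gains that achieve quadratic performance for all systems consistent with one trajectory. Their aim was non-conservative end-to-end guarantees. They identified two losses in their own design: an enlarged uncertainty set and a common Lyapunov function. For quadratic noise bounds, the first was removed in [3], [4]. Later work covers prior knowledge [5], further noise models [6] and input-output data [7]. These designs remain linear and rely on a common certificate, so their infeasibility does not show that the data are insufficient.

Nonlinear controllers can do more. One such controller stabilizes any compact set of stabilizable systems [8]. The optimal $\ell_2$-gain is described by the Bellman equation of minimax adaptive control, for which upper bounds are available for finite model sets [9], [10] and explicit solutions for special classes [11]. For compact convex parameter sets, a particular adaptive scheme is known to approach the asymptotic robust performance of a design with known parameters [12]. To our knowledge, no finite-dimensional test is available that is both necessary and sufficient for quadratic performance over a general set of consistent systems.

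This paper provides such a test for deterministic causal controllers with bounded signals. The data are persistently exciting, the disturbance matrix has full column rank, and the performance index may depend on the system. Performance is understood on average or up to a peak term (Definition 2). For stabilizing static gains, both notions agree with that of [1]. The results are as follows.

1. A specification is achievable exactly if every consistent system is stabilizable and can meet every convex combination of the supply rates, either by a static gain or by a sinusoidal excitation (Theorem 7).
2. For convex noise sets and a common index, it suffices that each consistent system meets the specification with its own model-based gain (Corollary 8). The closest predecessor of this corollary is [12].
3. For regular $\mathcal H_\infty$-control and small uncertainty, the least worst-case loss relative to the model-based optimum is a Jensen gap with a variance correction (Theorem 9). It is generically at most quadratic in the uncertainty. Such a rate is known for linear-quadratic regulation [13], but here linear time-invariant (LTI) controllers cannot attain it in general.
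4. Under regularity assumptions, a frequency-domain version of the test is exact for output feedback (Theorem 12).

The starting point is a feature of the setting of [1]: the uncertainty left by the data and the disturbance in the performance channel enter through the same matrix. Every bounded closed-loop trajectory of one consistent system is therefore a trajectory of all the others. The results concern achievability. The constants in the peak terms can be large, and no polynomial-time synthesis is claimed.

Section II introduces the setting, and Section III contains the results and their proofs. Section IV treats an unstable example, and Section V concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm or the $\ell_2$-norm, and $\langle\cdot,\cdot\rangle$ for the trace or $\ell_2$ inner product. The unit delay is denoted by $q$. A matrix is stable if its spectral radius is less than one. Consider

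$$x_{k+1}=A_{tr}x_k+B_{tr}u_k+B_ww_k,\qquad z_k=Cx_k+Du_k+D_ww_k,\tag{1}$$

where only $A_{tr},B_{tr}$ are unknown. An experiment provides $X=[x_0\cdots x_{N-1}]$, $X_+=[x_1\cdots x_N]$ and $U=[u_0\cdots u_{N-1}]$. Its disturbance matrix lies in a known set $\mathcal W$, so the true pair belongs to

$$\Sigma_{X,U}=\{(A,B)\mid X_+=AX+BU+B_wW,\ W\in\mathcal W\}.$$

**Assumption 1.** The set $\mathcal W$ is compact, $B_w$ has full column rank, and $[X^\top\ U^\top]^\top$ has full row rank.

Fix $(A_0,B_0)\in\Sigma_{X,U}$. Subtracting the data equations of two consistent pairs shows that $\Sigma_{X,U}$ consists of the pairs

$$[A_\Delta\ \ B_\Delta]=[A_0\ \ B_0]+B_w\Delta,\qquad\Delta\in\mathcal D,$$

for a compact set $\mathcal D$, which is convex if $\mathcal W$ is. We call (1) with these matrices *system* $\Delta$. The proofs below apply to any nonempty compact $\mathcal D$. Partial model knowledge can thus be included by passing to a closed subset.

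From now on, time is restarted at zero. A *controller* is any sequence of maps $u_k=\kappa_k(x_0,\dots,x_k)$, which may depend on the data. A *performance index* is a continuous symmetric matrix function

$$P(\Delta)=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}(\Delta),\qquad R(\Delta)\succeq0 .$$

For a closed-loop trajectory of system $\Delta$ and $\varepsilon>0$, let

$$\mathcal J_T=\sum_{k<T}\left(\begin{bmatrix}w_k\\z_k\end{bmatrix}^{\top}P(\Delta)\begin{bmatrix}w_k\\z_k\end{bmatrix}+\varepsilon\big(|x_k|^2+|u_k|^2+|w_k|^2\big)\right)$$

and $p_T=\max\{|x_0|,|w_0|,\dots,|w_{T-1}|\}$.

**Definition 2.** A controller achieves $P$ *on average* if there is $\varepsilon>0$ such that, for all $\Delta\in\mathcal D$, all $x_0$ and all bounded $w$, the signals $x,u$ are bounded and $\limsup_{T\to\infty}\mathcal J_T/T\le0$. It achieves $P$ *uniformly* if there are $\varepsilon,\beta>0$ such that, for all $\Delta\in\mathcal D$, $x_0$, $w$ and $T$,

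$$|x_T|+|u_T|\le\beta p_T,\qquad\mathcal J_T\le\beta p_T^2.\tag{2}$$

The controller is given no bound on $w$. For $P=\operatorname{diag}(-\gamma^2I,I)$, (2) implies

$$\|z\|^2\le\gamma^2\|w\|^2+\beta\max\{|x_0|^2,\sup\nolimits_k|w_k|^2\}.$$

For $w=0$, (2) gives $\varepsilon\|x\|^2\le\beta|x_0|^2$, so the state converges to zero. For a static gain that stabilizes all consistent systems, both notions reduce to the frequency-domain inequality that expresses quadratic performance in [1].

We use the strict Kalman–Yakubovich–Popov (KYP) lemma [14]. It states the following for a stable matrix $A$ and a real quadratic form $s$. The Hermitian extension of $s$ is negative at all nonzero complex $(x,w)$ with $\lambda x=Ax+Bw$, $|\lambda|=1$, if and only if some symmetric $\mathcal X$ makes $(Ax+Bw)^\top\mathcal X(Ax+Bw)-x^\top\mathcal Xx+s(x,w)$ negative definite.

## III. Data-driven feedback

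We first express all specifications through measured signals. We then prove a converse result and construct a controller, which together give the exact condition. Finally, we compare with model-based control and treat output measurements.

### A. Closed-loop parametrization by measured signals

Let $\phi_k=(x_k,u_k)$ and $v_k=B_w^\dagger(x_{k+1}-A_0x_k-B_0u_k)$, where $B_w^\dagger$ is a left inverse. System $\Delta$ reads

$$x_{k+1}=A_0x_k+B_0u_k+B_wv_k,\qquad v_k=\Delta\phi_k+w_k.\tag{3}$$

The vector $\psi_k=(x_k,u_k,v_k)$ is known to the controller at time $k+1$. As in [9], we move the unknown parameter into the cost and define the symmetric matrix $\Pi_\Delta$ by

$$\psi^\top\Pi_\Delta\psi=\begin{bmatrix}w\\z\end{bmatrix}^{\top}P(\Delta)\begin{bmatrix}w\\z\end{bmatrix},\qquad w=v-\Delta\phi,\quad z=Cx+Du+D_ww .$$

The quantities $|\psi|^2$ and $|x|^2+|u|^2+|w|^2$ bound each other up to constants that are uniform on $\mathcal D$.

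**Lemma 3.** Fix a controller. A bounded closed-loop trajectory $\psi$ of system $\Delta$ is also a closed-loop trajectory of every system $\Delta'$, for some bounded disturbance.

*Proof.* The disturbance $v-\Delta'\phi$ reproduces $v$ in (3). By induction, it reproduces the states and the inputs. ∎

For a pair $(\Delta,\Pi)$ with $\Pi$ symmetric, we consider two conditions.

**(F) Feedback.** There are $K$ and a symmetric $\mathcal X$ such that $A_\Delta+B_\Delta K$ is stable and

$$x_+^\top\mathcal Xx_+-x^\top\mathcal Xx+\psi^\top\Pi\psi<0\quad\text{for all }(x,v)\neq0,\tag{4}$$

where $\psi=(x,Kx,v)$ and $x_+=(A_0+B_0K)x+B_wv$.

**(E) Excitation.** There are $\lambda$ with $|\lambda|=1$ and a complex vector $\phi=(x,u)$ such that $\lambda x=A_\Delta x+B_\Delta u$ and $\psi^*\Pi\psi<0$ for $\psi=(\phi,\Delta\phi)$.

Inequality (4) does not involve $\Delta$, and it extends to complex vectors. Both conditions are preserved if $\Pi$ is decreased.

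**Lemma 4.** Suppose that $\psi^\top\Pi\psi\ge0$ whenever $v=\Delta\phi$. Then (E) fails. Moreover, for any solution of (4), $A_\Delta+B_\Delta K$ is stable if and only if $\mathcal X\succ0$.

*Proof.* The first claim follows by separating real and imaginary parts. Setting $v=\Delta\phi$ in (4) gives the Lyapunov inequality $(A_\Delta+B_\Delta K)^\top\mathcal X(A_\Delta+B_\Delta K)\prec\mathcal X$, which proves the second. ∎

Since $R\succeq0$, Lemma 4 applies to $(\Delta,\Pi_\Delta)$. For this pair, (F) is the usual model-based design problem. It is a strict linear matrix inequality (LMI) in $\mathcal X^{-1}$ and $K\mathcal X^{-1}$ [15].

### B. Necessity

The next result extracts a static gain or a sinusoid from an arbitrary controller. The disturbances in its proof must stay bounded regardless of the controller's reaction, so they are generated in open loop. The last step follows the time-domain approach to $\mathcal H_\infty$-control [16].

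**Proposition 5.** Let $(A_\Delta,B_\Delta)$ be stabilizable, $\Pi$ symmetric and $\varepsilon>0$. Suppose that some controller, applied to system $\Delta$ with $x_0=0$, yields for every bounded $w$ a bounded $\psi$ with

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\psi_k^\top(\Pi+2\varepsilon I)\psi_k\le0.\tag{5}$$

Then $(\Delta,\Pi)$ satisfies (E) or (F).

*Proof.* Assume that (E) fails. Choose a stabilizing gain $K_0$ and write $u=K_0x+\tilde u$. For an initial state $\xi$, sequences $\tilde u,w\in\ell_2$ and $t>0$, define the bounded quadratic form

$$J_t(\xi,\tilde u,w)=\sum_{k\ge0}\psi_k^\top(\Pi+tI)\psi_k .$$

Fix $c>0$ with $|\psi_k|^2\ge c(|\tilde u_k|^2+|w_k|^2)$. Parseval's identity and the failure of (E) give

$$J_t(0,\tilde u,0)\ge ct\|\tilde u\|^2.\tag{6}$$

Hence the minima over $\tilde u$ below exist and are bounded quadratic forms in the remaining variables.

**Step 1: an inequality in $\ell_2$.** We claim that, for all $w\in\ell_2$,

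$$m(w):=\min\{J_{2\varepsilon}(0,\tilde u,w)\mid\tilde u\in\ell_2,\ \tilde u_0=0\}\le0.\tag{7}$$

By continuity, we may assume that $w$ has finite support. For a sign sequence $\sigma\in\{\pm1\}^{\mathbb N_0}$, let $\psi^\sigma$ be the closed-loop response to the bounded disturbance $\sum_{j\ge0}\sigma_jq^jw$. Fix $\delta>0$. For $\nu\in\mathbb N$, let $\Omega_\nu$ be the set of all $\sigma$ such that

$$|\psi_T^\sigma|\le\nu,\qquad\sum_{k<T}(\psi_k^\sigma)^\top(\Pi+2\varepsilon I)\psi_k^\sigma\le\nu+\delta T\qquad\text{for all }T.$$

Each inequality involves finitely many signs, so $\Omega_\nu$ is closed in the product topology. By hypothesis, these sets cover $\{\pm1\}^{\mathbb N_0}$. By Baire's theorem, one of them contains all sequences with certain fixed initial signs $\sigma_0,\dots,\sigma_{j_0-1}$. Keep these signs fixed, and draw the others independently and uniformly.

For $T>j_0$, modify $\psi^\sigma$ by setting $\tilde u_k=0$ for $k\ge T$ and using the disturbance $\sum_{j<T}\sigma_jq^jw$. The resulting trajectory $\hat\psi$ agrees with $\psi^\sigma$ before time $T$ and depends only on $\sigma_0,\dots,\sigma_{T-1}$. Its energy from time $T$ on is bounded independently of $T$ and $\sigma$. Regarding $J_{2\varepsilon}$ as a function of the trajectory, we obtain $J_{2\varepsilon}(\hat\psi)\le\delta T+O(1)$.

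Expand $\hat\psi=\sum_I\psi^I\prod_{j\in I}\sigma_j$, where $I$ ranges over the subsets of $\{j_0,\dots,T-1\}$. Orthogonality gives

$$\mathbb E\,J_{2\varepsilon}(\hat\psi)=\sum_IJ_{2\varepsilon}(\psi^I).$$

By linearity of the plant, each $\psi^I$ is an $\ell_2$-trajectory with zero initial state. There are three cases.

- If $|I|\ge2$, its disturbance is zero, and its cost is nonnegative by (6).
- If $I=\emptyset$, its disturbance does not depend on $T$. By (6), its cost is bounded below independently of $T$.
- If $I=\{j\}$, its disturbance is $q^jw$. By causality, its state and input vanish for $k\le j$. Its cost is therefore at least $m(w)$.

Thus $(T-j_0)m(w)\le\delta T+O(1)$. Letting $T\to\infty$ and then $\delta\to0$ proves (7).

**Step 2: construction of the gain.** Let $J^\circ(\xi,w)=\min_{\tilde u}J_\varepsilon(\xi,\tilde u,w)$. Let $\ell(\xi,u,w)$ be the same minimum with the first input fixed to $u_0=u$. Then

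$$\ell(\xi,u,w)=\psi_0^\top(\Pi+\varepsilon I)\psi_0+J^\circ\big(x_1,(w_1,w_2,\dots)\big).$$

By (6) and (7), $\ell(0,u,0)\ge c\varepsilon|u|^2$ and $\ell(0,0,w)\le-c\varepsilon\|w\|^2$. Thus $\ell$ is uniformly convex in $u$ and uniformly concave in $w$. It has a unique saddle point, which is linear in $\xi$. Denote its $u$-component by $K\xi$ and its value by $\xi^\top\mathcal X\xi$. Then

$$\xi^\top\mathcal X\xi=\max_wJ^\circ(\xi,w)=\max_w\ell(\xi,K\xi,w).$$

Maximizing over $w_1,w_2,\dots$ in the last expression shows that, for $u_0=K\xi$ and all $w_0$,

$$\psi_0^\top(\Pi+\varepsilon I)\psi_0+x_1^\top\mathcal Xx_1\le\xi^\top\mathcal X\xi.\tag{8}$$

This implies (4).

**Step 3: stability.** Let $\xi^\top\mathcal X_0\xi=\min_{\tilde u}J_{\varepsilon/2}(\xi,\tilde u,0)$, so that $\mathcal X_0\preceq\mathcal X$. For $u_0=K\xi$ and $w_0=0$, minimality gives

$$\xi^\top\mathcal X_0\xi\le\psi_0^\top(\Pi+\tfrac\varepsilon2I)\psi_0+x_1^\top\mathcal X_0x_1 .$$

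Together with (8), this yields

$$x_1^\top(\mathcal X-\mathcal X_0)x_1\le\xi^\top(\mathcal X-\mathcal X_0)\xi-\tfrac\varepsilon2|\xi|^2 .$$

All undisturbed closed-loop trajectories are therefore square summable, and $A_\Delta+B_\Delta K$ is stable. ∎

### C. Controller design

The controller has two levels. The inner level enforces all supply rates at once, in the spirit of Blackwell's approachability theorem [17], using projected gradient steps [18]. The outer level cycles through reference models, as in switching adaptive control [19], [8], and searches for the size of the disturbance.

**Proposition 6.** Let $\mathcal P$ be a nonempty compact convex set of symmetric matrices. Suppose that all systems in $\mathcal D$ are stabilizable and that every pair in $\mathcal D\times\mathcal P$ satisfies (E) or (F). Then there are a controller and $\varepsilon,\beta>0$ such that

$$|\phi_T|\le\beta p_T,\qquad\sum_{k<T}\psi_k^\top(\Pi+\varepsilon I)\psi_k\le\beta p_T^2\tag{9}$$

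for all $\Delta\in\mathcal D$, $\Pi\in\mathcal P$, $x_0$, $w$ and $T$.

*Proof.* In Steps 1 and 2, we fix $\Delta$ and assume $|w_k|\le1$. Constants in these steps may depend on $\Delta$.

**Step 1: one supply rate.** For each $\Pi\in\mathcal P$, we construct a law $u_k=Kx_k+d_k$, with $K$ stabilizing and $d$ a fixed bounded sequence, such that

$$\sum_{k<T}\psi_k^\top(\Pi+3\varepsilon_\Pi I)\psi_k\le c_\Pi(1+|x_0|^2)\quad\text{for all }T\tag{10}$$

with some $\varepsilon_\Pi,c_\Pi>0$. Under (F), take $d=0$, sum (4), and use its strictness and the stability of the closed loop.

Under (E), let $\lambda,\hat\psi$ be as in that condition. If $\lambda=\pm1$, we may take $\hat\psi$ real. The sequence $\bar\psi_k=\operatorname{Re}(\lambda^k\hat\psi)$ is an undisturbed trajectory. For small $\varepsilon_\Pi$, its sum in (10) is at most $-\delta T+O(1)$ with $\delta>0$. Apply

$$u_k=a\bar u_k+K(x_k-a\bar x_k)$$

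with any stabilizing $K$ and $a>0$. Then $\psi$ is the sum of $a\bar\psi$, a response to $w$ that is bounded independently of $a$, and an exponentially decaying transient. The sum in (10) is thus at most

$$\big(-\delta a^2+c'(a+1)\big)T+c''(1+|x_0|^2),$$

where $c'$ does not depend on $a$. A large $a$ gives (10).

Cover $\mathcal P$ by finitely many of the open balls with center $\Pi$ and radius $\varepsilon_\Pi$. This gives finitely many laws and constants $\varepsilon,c_0>0$ such that, for every $\Pi\in\mathcal P$, one of the laws satisfies

$$\sum_{k<T}\psi_k^\top(\Pi+2\varepsilon I)\psi_k\le c_0(1+|x_0|^2).\tag{11}$$

All these laws satisfy $|x_k|\le c_1\alpha^k|x_0|+c_1$ with common $c_1\ge1$ and $\alpha\in(0,1)$.

**Step 2: all supply rates.** Let $|x_0|\le1$. Choose $L$ with $2c_1\alpha^L\le1$, and put $e_1=(c_0(1+4c_1^2)+1)/\varepsilon$. The controller operates in blocks, starting with any $\Pi_1\in\mathcal P$. In block $i$, it restarts a law that satisfies (11) for $\Pi_i$. The block ends as soon as its length is at least $L$ and its Gram matrix $Z_i=\sum\psi_k\psi_k^\top$ has trace at least $e_1$.

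By induction, every block starts with $|x|\le2c_1$. Hence $|\psi_k|^2\le c_2$ at all times for some $c_2$, however the $\Pi_i$ are chosen. Every block, finished or not, thus has $\operatorname{tr}Z_i\le e_2:=e_1+Lc_2$. After a finished block, set

$$\Pi_{i+1}=\operatorname{proj}_{\mathcal P}(\Pi_i+\mu Z_i),\qquad\mu=2/e_2^2,$$

where the projection is taken in the Frobenius norm $\|\cdot\|_F$.

By (11) and the choice of $e_1$, a finished block satisfies $\langle\Pi_i+\varepsilon I,Z_i\rangle\le-1$. For every $\Pi\in\mathcal P$, it follows that

$$\begin{aligned}\|\Pi_{i+1}-\Pi\|_F^2&\le\|\Pi_i-\Pi\|_F^2+2\mu\langle\Pi_i-\Pi,Z_i\rangle+\mu^2e_2^2\\&\le\|\Pi_i-\Pi\|_F^2-2\mu\langle\Pi+\varepsilon I,Z_i\rangle .\end{aligned}$$

By telescoping, the finished blocks contribute at most $\|\Pi_1-\Pi\|_F^2/(2\mu)$ to the sum in (9). The unfinished block contributes at most $\|\Pi+\varepsilon I\|e_2$.

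We now scale all signals by $\rho>0$, and use $u=0$ for $\rho=0$. This gives controllers $\mathcal C(\Delta,\rho)$ and constants $\varepsilon_\Delta>0$, $c_\Delta\ge1$ with the following property. If $|x_0|\le\rho$ and $|v_k-\Delta\phi_k|\le\rho$ for all $k<T$, then

$$|\phi_T|\le c_\Delta\rho,\qquad\sum_{k<T}\psi_k^\top(\Pi+\varepsilon_\Delta I)\psi_k\le c_\Delta\rho^2\quad\text{for all }\Pi\in\mathcal P.\tag{12}$$

This statement involves measured signals only, so it holds whichever system generates them.

**Step 3: unknown system and disturbance size.** By compactness, there are $\Delta^0,\dots,\Delta^{J-1}\in\mathcal D$ such that every $\Delta\in\mathcal D$ satisfies

$$c_{\Delta^j}\|\Delta-\Delta^j\|\le\tfrac12\tag{13}$$

for some $j$. Let $\varepsilon=\min_j\varepsilon_{\Delta^j}$, $c=\max_jc_{\Delta^j}$ and $\rho_0=|x_0|$. In epoch $i=0,1,\dots$, start $\mathcal C(\Delta^j,\rho_i)$ with $j=i\bmod J$. Run it up to the first $k$ with $|v_k-\Delta^j\phi_k|>\rho_i$. The next epoch begins at time $k+1$ with

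$$\rho_{i+1}=\max\{2\rho_i,|x_{k+1}|,|v_k|\}.$$

Fix the actual system $\Delta$ and a time $T$, and put $p=p_T$. If $p=0$, all signals in (9) vanish, so let $p>0$. We consider only epochs that begin by time $T$. By (3) and (12), $\rho_{i+1}\le c_3\max\{\rho_i,p\}$, where $c_3\ge2$ is uniform on $\mathcal D$.

If $\rho_i\ge2p$ and the current index $j$ satisfies (13), induction on $k<T$ gives

$$|v_k-\Delta^j\phi_k|\le p+\rho_i/2\le\rho_i .$$

No further epoch then begins by time $T$. The first level that reaches $2p$ is at most $2c_3p$, and any $J$ consecutive epochs include a suitable index. All levels are therefore at most $2c_3^Jp$. With (12), this proves the first bound in (9).

Epoch $i$ contributes at most $c\rho_i^2$ to the sum in (9), apart from the step that terminates it. In that step, $|\psi_k|^2\le(c^2+1)\rho_{i+1}^2$. Since the levels at least double, $\sum_i\rho_i^2\le\frac43(2c_3^Jp)^2$. The second bound follows. ∎

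### D. Exact conditions for robust performance

**Theorem 7.** Let Assumption 1 hold, and let $\mathcal P=\operatorname{conv}\{\Pi_\Delta\mid\Delta\in\mathcal D\}$. The following statements are equivalent.

i) Some controller achieves $P$ on average.

ii) Some controller achieves $P$ uniformly.

iii) All systems in $\mathcal D$ are stabilizable, and every pair $(\Delta,\Pi)\in\mathcal D\times\mathcal P$ satisfies (E) or (F).

*Proof.* The set $\mathcal P$ is compact, so iii) implies ii) by Proposition 6. Clearly, ii) implies i).

Assume i). For $w=0$, the condition $R\succeq0$ gives $\frac1T\sum_{k<T}|x_k|^2\to0$ for every $x_0$. This excludes uncontrollable eigenvalues of modulus at least one. Next, apply the controller to system $\Delta$ with a bounded disturbance. By Lemma 3, the resulting trajectory satisfies (5) for every $\Pi_{\Delta'}$, with a common $\varepsilon>0$. It therefore satisfies (5) for every $\Pi\in\mathcal P$. Proposition 5 gives iii). ∎

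Condition iii) involves only finite-dimensional variables. For semialgebraic $\mathcal W$ and $P$ and rational problem data, it is thus decidable by quantifier elimination. For convex noise sets, it simplifies considerably.

**Corollary 8.** Let Assumption 1 hold and let $\mathcal D$ be convex. Suppose that either

a) $P$ is constant, or

b) $D_w=0$ and $P(\Delta)=\operatorname{diag}(-I,g(\Delta)I)$ with a continuous concave $g\ge0$.

Then $P$ can be achieved, on average or uniformly, if and only if each system $\Delta\in\mathcal D$ admits its own stabilizing static gain with quadratic performance $P(\Delta)$.

*Proof.* The stated condition is (F) for all pairs $(\Delta,\Pi_\Delta)$. It is necessary by Theorem 7 and Lemma 4.

For sufficiency, we first note that $\Delta\mapsto\psi^\top\Pi_\Delta\psi$ is concave for every $\psi$. In case b), this is immediate. In case a), (4) with $x=0$ and $\mathcal X\succ0$ gives

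$$Q+SD_w+D_w^\top S^\top+D_w^\top RD_w\prec0 .$$

The supply rate is thus concave in $w=v-\Delta\phi$, which is affine in $\Delta$.

By concavity, every $\Pi\in\mathcal P$ satisfies $\Pi\preceq\Pi_{\bar\Delta}$ for some $\bar\Delta\in\mathcal D$. It suffices to consider a pair $(\Delta,\Pi_{\bar\Delta})$ for which (E) fails. Put $\Delta_t=(1-t)\Delta+t\bar\Delta$. Since

$$\Pi_{\Delta_t}\succeq(1-t)\Pi_\Delta+t\Pi_{\bar\Delta},$$

(E) fails for $(\Delta,\Pi_{\Delta_t})$ for all $t\in[0,1]$.

The model-based LMI for $\Delta_t$ is strictly feasible and depends continuously on $t$. A partition of unity therefore gives continuous $K_t,\mathcal X_t$ that solve (4) for $\Pi_{\Delta_t}$, with $\mathcal X_t\succ0$. Suppose that $A_\Delta+B_\Delta K_t$ has an eigenvalue on the unit circle, with eigenvector $x$. Then (4), evaluated at $x$ and $v=\Delta\phi$, gives (E) for $(\Delta,\Pi_{\Delta_t})$, a contradiction. Since $A_\Delta+B_\Delta K_t$ is stable for $t=0$, it is stable for $t=1$. Hence (F) holds for $(\Delta,\Pi_{\bar\Delta})$. ∎

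For the convex noise bounds of [1], [3], and for pointwise norm bounds, the infimal common $\mathcal H_\infty$-level in the sense of Definition 2 is thus the largest model-based level among the consistent systems. No common gain or Lyapunov function is required.

### E. Distance to model-based performance

A common level reflects the worst consistent system. We now ask how close one controller can come to the optimum of whichever system generated the data. We consider the regular $\mathcal H_\infty$-problem

$$D_w=0,\qquad H:=[C\ \ D]^\top[C\ \ D]\succeq h^2I,\quad h>0.\tag{14}$$

Let $\gamma_*(\Delta)$ be the infimal $\mathcal H_\infty$-norm over stabilizing gains for system $\Delta$. For a controller $\kappa$, let $\gamma_\kappa(\Delta)$ be the infimum of all $\gamma>0$ such that, for all $x_0$ and bounded $w$, the signals are bounded and

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}(|z_k|^2-\gamma^2|w_k|^2)\le0 .$$

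Empty infima are $\infty$. The loss of $\kappa$ is $\sup_{\Delta\in\mathcal D}\big(\gamma_*(\Delta)^{-2}-\gamma_\kappa(\Delta)^{-2}\big)$, and $\mathcal L$ denotes its infimum over all controllers.

For a stabilizable system $\Delta$ and $V\succeq0$, let $f(\Delta,V)$ be the supremum of all $g$ for which some stabilizing gain $K$ satisfies

$$G_K^*(gH-V)G_K\prec I\ \text{ on }|\lambda|=1,\qquad G_K=\begin{bmatrix}I\\K\end{bmatrix}(\lambda I-A_\Delta-B_\Delta K)^{-1}B_w .$$

This is a model-based problem with a modified weight. With $f(\Delta):=\gamma_*(\Delta)^{-2}$, we have $f(\Delta,V)\ge f(\Delta,0)=f(\Delta)$.

**Theorem 9.** Let Assumption 1 and (14) hold. Suppose that the true system $\Delta_{tr}$ is stabilizable and that the diameter $r$ of $\mathcal D$ satisfies $r\le h/(7\gamma_*(\Delta_{tr}))$. Then

$$\mathcal L=\sup\big\{\mathbb Ef(\Delta)-f(\bar\Delta,V)\big\},\tag{15}$$

where the supremum is over all finitely supported distributions on $\mathcal D$, and

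$$\bar\Delta=\mathbb E\Delta,\qquad V=\mathbb E(\Delta-\bar\Delta)^\top(\Delta-\bar\Delta).$$

*Proof.* If $K$ achieves the norm $\gamma$ for system $\Delta$, then $\|G_K\|_\infty\le\gamma/h$. Let $d=\|\Delta'-\Delta\|<h/\gamma$. By the small-gain theorem, $K$ stabilizes system $\Delta'$ with norm at most $\gamma/(1-d\gamma/h)$. Hence $\sqrt f$ is Lipschitz with constant $1/h$. With $f_{tr}=f(\Delta_{tr})$, we obtain

$$\tfrac{36}{49}f_{tr}\le f\le\tfrac{64}{49}f_{tr}\quad\text{on }\operatorname{conv}\mathcal D .$$

The right-hand side $\mathcal L'$ of (15) therefore lies in $[0,\frac{28}{49}f_{tr}]$.

Let $\delta<\frac{35}{49}f_{tr}$, $g=f-\delta$ and $P=\operatorname{diag}(-I,gI)$. Then $g>r^2/h^2$ on $\mathcal D$. For $\Delta'\in\mathcal D$, $\Delta\in\operatorname{conv}\mathcal D$ and $v=\Delta\phi$, it follows that

$$\psi^\top\Pi_{\Delta'}\psi=g(\Delta')|z|^2-|(\Delta-\Delta')\phi|^2\ge0 .$$

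Lemma 4 thus applies to all pairs in $\operatorname{conv}\mathcal D\times\mathcal P$. Condition (E) never holds, and (F) does not depend on the first entry of the pair.

The matrix $\Pi\in\mathcal P$ associated with a distribution satisfies

$$\psi^\top\Pi\psi=\phi^\top\big((\mathbb Eg)H-V\big)\phi-|v-\bar\Delta\phi|^2 .$$

By the KYP lemma, (F) holds for $(\bar\Delta,\Pi)$ if and only if $\mathbb Eg<f(\bar\Delta,V)$. By Theorem 7, $P$ is achievable if $\delta>\mathcal L'$ and is not achievable if $\delta<\mathcal L'$.

A controller that achieves $P$ has loss at most $\delta$, so $\mathcal L\le\mathcal L'$. Conversely, a controller with loss less than $\delta$ satisfies the average inequality with a uniform positive margin in $|z|^2+|w|^2$. By (14), it achieves $P$ on average. Hence $\mathcal L\ge\mathcal L'$. ∎

The variance in (15) works in favor of the controller, since a disturbance must spend energy to make different systems look alike. First-order terms cancel in the remaining Jensen gap.

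**Corollary 10.** Let Assumption 1 and (14) hold. For almost every stabilizable pair $(A_{tr},B_{tr})$, there are $c,r_0>0$ such that $\mathcal L\le cr^2$ whenever $r\le r_0$.

*Proof.* As a function of $(A,B)$, $f$ is defined by matrix inequalities and is therefore semialgebraic. A semialgebraic function is $C^2$ outside a closed set of measure zero [20, Ch. 7]. Near any point outside this set, Taylor's formula gives $\mathbb Ef(\Delta)-f(\bar\Delta)\le cr^2$. Now use (15) and $f(\bar\Delta,V)\ge f(\bar\Delta)$. ∎

For the noise bound $\|W\|\le\bar w$, we have $r\le2\bar w/\sigma_{\min}([X^\top\ U^\top])$. The excess gain $\gamma_\kappa-\gamma_*$ can then be made quadratic in the noise-to-signal ratio, for all consistent systems at once.

### F. Systems with output measurements

Finally, let only $\eta_k=(u_k,y_k)$ be measured. Let $\Theta$ be a compact set of parameters, for instance of models not falsified by input-output data, and consider

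$$y_k=G_\theta(q)\eta_k+M_\theta(q)w_k,\qquad z_k=Z_\theta(q)\begin{bmatrix}\eta_k\\w_k\end{bmatrix},\qquad k\ge0.\tag{16}$$

The matrices are polynomials of degree at most $l$ with coefficients continuous in $\theta$, and $G_\theta(q)\eta_k$ does not involve $y_k$. Measurement noise is included: $a(q)y^0=b(q)u+w^1$ and $y=y^0+w^2$, with $a(0)=I$, give $M_\theta=[I\ \ a]$.

We set $\eta_k=0$ for $k<0$. The values $w_{-l},\dots,w_{-1}$ are arbitrary and replace $x_0$ in $p_T$. Controllers have the form $u_k=\kappa_k(y_0,\dots,y_{k-1})$. Definition 2 is read with $y$ in place of $x$, and with $|\eta_{T-1}|\le\beta p_T$ as the first bound in (2). Define $N_\theta$ by $N_\theta\eta=y-G_\theta\eta$. For $|\zeta|=1$, let $s_\theta(\zeta;\eta,w)$ be the Hermitian supply rate obtained by substituting $\zeta$ for $q$.

**Assumption 11.** For all $\theta\in\Theta$, $N_\theta(\zeta)$ has full row rank for $|\zeta|\le1$. For $|\zeta|=1$, $M_\theta(\zeta)$ has full row rank and $s_\theta(\zeta;0,\cdot)$ is negative definite on its kernel.

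The last requirement says that disturbances which are invisible in the measurements meet the specification. Define the Hermitian matrix $\Phi_\theta(\zeta)$ by

$$\eta^*\Phi_\theta(\zeta)\eta=\max\{s_\theta(\zeta;\eta,w)\mid M_\theta(\zeta)w=N_\theta(\zeta)\eta\}.\tag{17}$$

Let $\mathcal F$ be the closed convex hull of the functions $\Phi_\theta$ in the supremum norm.

**Theorem 12.** Under Assumption 11, $P$ can be achieved for (16), on average or uniformly, if and only if every $(\theta,\Phi)\in\Theta\times\mathcal F$ satisfies one of the following conditions.

**(F′)** Some law $u_k=K(q)\eta_{k-1}$ with polynomial $K$ stabilizes system $\theta$, and $\eta^*\Phi(\zeta)\eta<0$ for all $|\zeta|=1$ and all $\eta\ne0$ with $u=\zeta K(\zeta)\eta$.

**(E′)** There are $\zeta$ with $|\zeta|=1$ and $\eta\in\ker N_\theta(\zeta)$ such that $\eta^*\Phi(\zeta)\eta<0$.

*Proof.* The optimality system of (17) is invertible on the unit circle and has Laurent polynomial entries. Hence $\Phi_\theta$, the maximizer $w=\Lambda_\theta(\zeta)\eta$ and the right inverse $M_\theta^\dagger=M_\theta^*(M_\theta M_\theta^*)^{-1}$ extend analytically to a common annulus, continuously in $\theta$. Their Fourier coefficients are real and decay exponentially, uniformly in $\theta$. In particular, $\mathcal F$ is compact. The truncations $\Phi^L=\sum_{|i|\le L}\Phi_i\zeta^i$ converge to $\Phi$ uniformly over $\mathcal F$.

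**Step 1: elimination of $w$.** Let $\eta^{[T]}$ be $\eta$ truncated to $[0,T)$, and let $\mathcal Q_T(\Phi)=\langle\eta^{[T]},\Phi(q)\eta^{[T]}\rangle$. For bounded $\eta$, the two-sided convolution $w=\Lambda_\theta(q)\eta$ is bounded and solves (16). By exponential decay, truncation causes only bounded boundary terms. For this $w$, Parseval's identity therefore gives

$$\sum_{k<T}\begin{bmatrix}w_k\\z_k\end{bmatrix}^{\top}P(\theta)\begin{bmatrix}w_k\\z_k\end{bmatrix}=\mathcal Q_T(\Phi_\theta)+O(1).\tag{18}$$

Conversely, for every $\delta>0$ there are $\varepsilon,c>0$ such that every solution of (16) with $\eta,w$ bounded by $p$ before time $T$ satisfies

$$\mathcal J_T\le\mathcal Q_T(\Phi_\theta+\delta I)+cp^2.\tag{19}$$

To see this, truncate $w$ to $[-l,T)$. The defect $N_\theta\eta^{[T]}-M_\theta w$ has size $O(p)$ and is nonzero at no more than $2l$ instants. Adding its image under $M_\theta^\dagger(q)$ to $w$ gives a two-sided $\ell_2$-solution. The correction has $\ell_1$-norm $O(p)$, so the sums change by $O(p^2)$. At each frequency, write $w=\Lambda_\theta\eta+\tilde w$ with $\tilde w\in\ker M_\theta$. Then

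$$s_\theta(\zeta;\eta,w)=\eta^*\Phi_\theta\eta+s_\theta(\zeta;0,\tilde w),$$

and the last term is uniformly negative definite in $\tilde w$. Parseval's identity yields (19) for small $\varepsilon$.

**Step 2: a measured state.** For $L>l$, put $x_k=(\eta_{k-1},\dots,\eta_{k-L})$ and $v_k=y_k$. Then (16) has the form (3), with known shift matrices, $\Delta_\theta\phi_k=G_\theta(q)\eta_k$ and disturbance $e=M_\theta(q)w$. For $\lambda\ne0$, the kernel of $[\lambda I-A_{\Delta_\theta}\ \ -B_{\Delta_\theta}]$ is isomorphic to that of $N_\theta(1/\lambda)$. The system is thus stabilizable by the Hautus test.

Define a symmetric matrix $[\Phi]$ by

$$\psi_k^\top[\Phi]\psi_k=\eta_k^\top\Phi_0\eta_k+2\sum_{i=1}^L\eta_k^\top\Phi_i\eta_{k-i}.$$

Then $\sum_{k<T}\psi_k^\top[\Phi]\psi_k=\mathcal Q_T(\Phi^L)$ and $\sum_{k<T}|\psi_k|^2\le(L+1)\|\eta^{[T]}\|^2$. Condition (E) for $(\Delta_\theta,[\Phi])$ is (E′) for $(\theta,\Phi^L)$. By the KYP lemma, (F) corresponds in the same way to (F′) with $\deg K<L$.

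**Step 3: necessity.** Let a controller achieve $P$ on average with margin $\varepsilon$, and apply it to system $\theta$. Every bounded $e$ is generated by the bounded disturbance $M_\theta^\dagger(q)e$, so it produces a bounded $\eta$. Applying (18) to every model gives $\limsup_T\mathcal Q_T(\Phi+\varepsilon I)/T\le0$, first for all $\Phi_{\theta'}$ and then for all $\Phi\in\mathcal F$.

Choose $L$ with $\|\Phi^L-\Phi\|_\infty\le\varepsilon/3$. Proposition 5 applies to $[\Phi+\frac\varepsilon3I]$. It gives (E′) or (F′) for $\Phi^L+\frac\varepsilon3I\succeq\Phi$, and hence for $\Phi$.

**Step 4: sufficiency.** Condition (E′), and condition (F′) with fixed $K$, are open in $(\theta,\Phi)$. By compactness, there is $\delta>0$ such that every pair $(\theta,\Phi+3\delta I)$ satisfies one of them, with a common bound on $\deg K$. Choose $L$ above this bound such that, on $\mathcal F$,

$$\Phi+\delta I\preceq\Phi^L+2\delta I\preceq\Phi+3\delta I .$$

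Apply Proposition 6 to $\{\Delta_\theta\mid\theta\in\Theta\}$ and $\{[\Phi+2\delta I]\mid\Phi\in\mathcal F\}$. Since $|e_k|=O(p_T)$ for $k<T$, it gives $|\eta_k|=O(p_T)$ for $k<T$ and $\mathcal Q_T(\Phi_\theta+\delta I)\le O(p_T^2)$. By (19), the controller achieves $P$ uniformly. ∎

## IV. Example

Consider $x_{k+1}=ax_k+bu_k+w_k$ with the data $X=[0\ \ 1]$, $U=[1\ \ 0]$, $X_+=[1\ \ 2]$ and the noise bound $\|W\|\le\bar w<1$. The consistent pairs form the disc of radius $\bar w$ around $(2,1)$. Let $K$ be a stabilizing gain with closed-loop pole $c=a+bK$. If $\varrho=\sqrt{a^2+b^2}\ge2$, then

$$\frac{1-|c|}{\sqrt{1+K^2}}=\frac{b(1-|c|)}{\sqrt{b^2+(a-c)^2}}\le\frac{b(1-|c|)}{\varrho-|c|}\le\frac b\varrho\Big(1-\frac{|c|}2\Big),\tag{20}$$

with equality for $c=0$.

**A common performance level.** Let $z=x$. Every consistent system has $\gamma_*=1$, so Corollary 8 provides any level $\gamma>1$ for all $\bar w<1$. In contrast, a common stabilizing static gain requires $|2+K|+\bar w\sqrt{1+K^2}<1$. By (20), such a gain exists only for $\bar w<1/\sqrt5$.

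The peak term in (2) cannot be dropped. Without it, $x_0=0$ would force $u_0=0$. A unit impulse in $w$ then gives $x_1=1$, and $|x_2|\ge\bar w$ for one of the systems $(2\pm\bar w,1)$. This would require $\gamma^2\ge1+\bar w^2$.

Condition (E) cannot be dropped either. Let $\bar w\ge1/3$ and $1<\gamma\le2$, and pair the system $(2,\frac43)$ with the supply rate of $(2,\frac23)$. Any gain that stabilizes the former satisfies $|1+\frac23K|<\frac12$. Inequality (4) at $x=x_+=1$ requires $|1+\frac23K|>1/\gamma$. Thus (F) fails, although $\gamma$ is achievable.

**The optimal loss.** Now let $z=(x,u)$ and let $\bar w$ be small. Then

$$f(\Delta,V)=\sup_{|c|<1}\frac{(1-|c|)^2+[1\ \ K]\,V\,[1\ \ K]^\top}{1+K^2}.$$

By (20), the first part decreases at least linearly in $|c|$. The second part has Lipschitz constant $O(\|V\|)$ in $c$. For $V=O(\bar w^2)$, the maximum is therefore attained at $c=0$, and

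$$f(\Delta,V)=\frac{b^2}{a^2+b^2}+e^\top Ve,\qquad e=\frac1\varrho\begin{bmatrix}b\\-a\end{bmatrix}.$$

Taylor expansion turns (15) into $\mathcal L=\sup\langle\Xi,V\rangle+O(\bar w^3)$, where

$$\Xi=\Big(\tfrac12\nabla^2f-ee^\top\Big)\Big|_{(2,1)}=\frac1{125}\begin{bmatrix}-14&38\\38&-96\end{bmatrix}.$$

Every covariance on the disc has $\operatorname{tr}V\le\bar w^2$. Two antipodal boundary points realize any rank-one covariance of this trace. Taking the largest eigenvalue of $\Xi$, we obtain

$$\mathcal L=\frac{5\sqrt5-11}{25}\,\bar w^2+O(\bar w^3).$$

The coefficient is positive, so the order in Corollary 10 cannot be improved in general.

**The loss of LTI controllers.** Consider an LTI controller of any finite order with loss $\ell\le\bar w$. For the system $(2,1)$, its transfer function from $w$ to $x$ is $G=\lambda^{-1}+\lambda^{-2}\tilde G$, with $\tilde G$ stable and proper. On the unit circle, the squared gain from $w$ to $z$ is

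$$\begin{aligned}\Gamma&=|G|^2+|(\lambda-2)G-1|^2\\&=5+2\operatorname{Re}\big[(5\lambda^{-1}-2)\tilde G\big]+(1+|\lambda-2|^2)|\tilde G|^2 .\end{aligned}$$

Let $\mu$ be the Poisson probability measure of the point $2/5$. The bracket is analytic in $\lambda^{-1}$ on the unit disc and vanishes at $2/5$. Hence

$$\int\Gamma\,d\mu\ge5+\int|\tilde G|^2d\mu.\tag{21}$$

For the system $(2+\delta,1)$ with $|\delta|\le\bar w$, the squared gain is $\Gamma/|1-\delta G|^2$, and $f=\frac15-\frac4{25}\delta+O(\delta^2)$. The loss bound gives $\Gamma\le|1-\delta G|^2/(f-\ell)$. The choice $\delta=0$ bounds $G$ uniformly. The choices $\delta=\pm\bar w$ then yield

$$\Gamma\le5-10\bar w\,\big|\operatorname{Re}G-\tfrac25\big|+25\ell+O(\bar w^2).$$

Combining this with (21), we obtain first $\int|\tilde G|^2d\mu=O(\bar w)$ and then

$$25\ell\ge10\bar w\int\big|\operatorname{Re}\lambda-\tfrac25\big|\,d\mu-O(\bar w^{3/2}).$$

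The integrand is at most $7/5$, and its square has integral $21/50$. The integral is therefore at least $3/10$. Consequently, every LTI controller has loss at least $\frac3{25}\bar w-O(\bar w^{3/2})$.

## V. Conclusion

We characterized the quadratic performance that deterministic controllers with bounded signals can guarantee, on average or up to a peak term, from noisy and persistently exciting data. For convex noise sets and a common index, the only limit is the model-based limit of the worst consistent system. For regular $\mathcal H_\infty$-problems and small noise, the loss relative to the model-based optimum is given by (15) and is generically at most quadratic in the noise level. The converse does not cover controllers with unbounded probing signals, or randomized controllers facing disturbances that are independent of their randomness. Efficient synthesis and the smallest possible peak term remain open.
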